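# Any Number of Large-Margin Support Vector Machines with Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on the same records usually share a privacy budget, so their accuracy falls as their number grows. We show that for large-margin support vector machines (SVMs) under $(\epsilon,\delta)$-differential privacy with $\delta>0$, this loss has a ceiling. Suppose that $n$ points in the unit ball are labeled for $k$ tasks, and that each task is separable with margin $\gamma$ apart from at most $E$ records. For a bounded number of classes per task, we privately release $k$ linear classifiers that, with high probability, each make at most $e^{O(1/\gamma)}\big(E+\operatorname{polylog}(n/\epsilon\delta)/\epsilon\big)$ training mistakes. The bound depends on neither $k$ nor the dimension. With any number of classes, it holds with an extra factor $\log^{3/2}(2/\gamma)$ in the exponent. For small $\gamma$, large $k$ and $n$, and $\delta\le 1/(120n)$, a factor $e^{\Omega(1/\gamma)}$ is necessary on both terms. The main tool is a geometric theorem: a large-margin classifier cannot be changed substantially through very small changes in its predictions. The algorithm uses exhaustive search, so the result concerns sample size rather than practical training.

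## 1 Introduction

A sensitive dataset is rarely used for only one prediction. A hospital may want a classifier for every diagnosis in its records, and every patient contributes to all of them. Differential privacy (DP) [1, 2] normally accounts for this by composition: training $k$ classifiers raises the required sample size by a factor of about $\sqrt k$.

Private SVMs [3, 4] meet this problem within a single multi-class task, because the one-versus-rest strategy trains a binary machine for each class. Park, Choi, and Lee [5] identify these repeated data accesses as the main obstacle and avoid them with an all-in-one SVM. Their remedy relies on each record having exactly one correct class. It does not remove the cost of many overlapping labels or of many multi-class tasks. Nor is there a general remedy. Bun, Nissim, and Stemmer [7] proved that privately learning $k$ threshold functions requires $\tilde\Omega(k^{1/3})$ records.

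We ask whether the cost of repeated access must keep growing when the tasks have a margin. It need not. For binary tasks that are separable with margin $\gamma$, at fixed accuracy and $\epsilon$ and with $\delta=1/(120n^2)$, the number of records that suffices for every $k$ and every dimension is

$$\exp\big(\Theta(1/\gamma)\big)\qquad(\gamma\to0).$$

The exponent is the square root of the usual SVM capacity $1/\gamma^2$.

The paper has three parts. (i) We prove a rigidity theorem for all-in-one SVMs (Theorem 1). (ii) We use it to replace weight perturbation by *weight rounding*, which adds no noise to the individual classifiers (Theorems 2 and 3). (iii) For $\delta\le1/(120n)$ and enough tasks, we show that the exponent is optimal (Theorem 4). It is optimal up to a constant for a bounded number of classes per task, and up to $O(\log^{3/2}(2/\gamma))$ in general.

## 2 Backgrounds

Throughout, $\epsilon,\gamma\in(0,1]$ and $\delta\in(0,1)$. The letter $C$ denotes an absolute constant that may change from line to line.

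### 2.1 Differential Privacy

**Definition 1** (Differential privacy [1, 2])**.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal O]+\delta$$
for every event $\mathcal O$ and all $D,D'$ that differ by replacing one record.

**Remark 1** (Standard properties [2])**.** Privacy parameters add under composition and are preserved by post-processing. Adding Laplace noise of scale $1/\epsilon$ to a statistic of sensitivity one is $(\epsilon,0)$-DP. For datasets that differ in $g$ records, Definition 1 holds with parameters $(g\epsilon,\ ge^{(g-1)\epsilon}\delta)$.

**Remark 2** (Synthetic data with relative error [10, Theorem 3.1, with $\zeta=1/3$])**.** Let $\mathcal F$ be a family of subsets of a finite set $\mathcal Z$, and let $\beta\in(0,1)$. There is an $(\epsilon,\delta)$-DP mechanism that maps $z_1,\dots,z_n\in\mathcal Z$ to a nonnegative measure $\nu$ on $\mathcal Z$ with the following guarantee. With probability at least $1-\beta$,

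$$\tfrac23\,n(A)-\Delta\le\nu(A)\le\tfrac43\,n(A)+\Delta\qquad\text{for all }A\in\mathcal F. \tag{1}$$

Here $n(A)=\#\{i:z_i\in A\}$ and

$$\Delta=\tilde O\Big(\epsilon^{-1}\big(\log n\cdot\log\tfrac1\delta\big)^{3/2}\log^{1/2}|\mathcal Z|\,\log\tfrac{|\mathcal F|}{\beta}\Big),$$

where $\tilde O(f)$ means $O(f\log^Cf)$.

### 2.2 Multi-class Support Vector Machine

We consider $k$ tasks, each with $c\ge2$ classes. A dataset is $D=\{(x_i,y_i)\}_{i=1}^n$, where $x_i\in\mathbb R^d$, $\|x_i\|_2\le1$, and $y_i\in[c]^k$. A record consists of a point together with all $k$ of its labels. A one-versus-rest decomposition, a binary output code, and a multi-label problem are all collections of tasks with $c=2$.

A classifier is a matrix $W=[w_1,\dots,w_c]$. It makes a *mistake* on $(x,y)$ unless $y$ is the unique maximizer of $\langle w_p,x\rangle$ over $p\in[c]$. We use the all-in-one margin of Crammer and Singer [6].

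**Definition 2** (Margin violations)**.** The matrix $W$ *$\gamma$-decides* class $y$ at $x$ if $\langle w_y-w_p,x\rangle\ge\gamma$ for all $p\ne y$. Let

$$E_\gamma(D)=\max_{j\in[k]}\ \min_{\|W\|_F\le1}\ \#\{i: W\text{ does not $\gamma$-decide }y_{ij}\text{ at }x_i\}.$$

A distribution over records is *$\gamma$-separable* if each task $j$ has a matrix with $\|W\|_F\le1$ that almost surely $\gamma$-decides $y_j$ at $x$.

The violating records may differ between tasks. We write

$$\ell=\log_2\min\{c,\,2/\gamma\}\ge1,\qquad L=\ln\frac{3n}{\epsilon\delta}.$$

Binary tasks have $\ell=1$.

**Remark 3** (Relative deviation [11, Theorem 5.1])**.** Suppose a family of events has at most $\Pi$ traces on any $2n$ points. With probability at least $1-\delta$ over $n$ independent samples, every event $A$ in the family satisfies $P(A)\le2P_n(A)+4\ln(4\Pi/\delta)/n$. Here $P_n$ is the empirical measure.

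**Table 1.** Sample size for $k$ binary $\gamma$-separable tasks in arbitrary dimension, at fixed accuracy and $\epsilon$. The approximate-DP rows use $\delta=1/(120n^2)$.

| Method | Privacy | Number of records |
|---|---|---|
| Any method [7] | pure | $\Omega(k)$ |
| Separate private learners [8] with advanced composition [2] | approximate | $\tilde O(\sqrt k/\gamma^2)$ |
| Weight rounding (Theorem 3) | approximate | $e^{O(1/\gamma)}$ for every $k$ |
| Any method (Theorem 4) | approximate | $e^{\Omega(1/\gamma)}$ for $k\ge e^{C/\gamma}$ and small $\gamma$ |

## 3 Differentially Private Multi-Task SVM

### 3.1 Motivation: Rigidity of Large-Margin Classifiers

Weight perturbation hides the change that one record causes in the optimal weights. With $k$ tasks there are $k$ such changes, and together they can reveal the record. We instead want to round the weights so that none of the $k$ released classifiers changes at all.

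Such a rounding must give the same output on two classifiers whose predictions nearly agree. It must therefore be constant along any chain of such classifiers, however long. This is useless for thresholds, where moving one point at a time turns the all-negative labeling into the all-positive one. Our main theorem says that a margin rules out such chains.

**Definition 3** (Conflict set)**.** For a ground set of points, $\operatorname{Con}_\gamma(W,W')$ is the set of points at which no class is $\gamma$-decided by both $W$ and $W'$.

**Theorem 1** (Rigidity)**.** *Let $\nu$ be a nonnegative measure on a finite subset of a Euclidean unit ball. Let $W_0,\dots,W_T$, with $T\ge1$, have $c$ columns and Frobenius norm at most one. If $\nu(\operatorname{Con}_\gamma(W_{t-1},W_t))\le r$ for every $t\in[T]$, then*

$$\nu\big(\operatorname{Con}_\gamma(W_0,W_T)\big)\le\exp\big(C\ell^{3/2}/\gamma\big)\,r .$$

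The bound does not involve $T$ or the dimension. Consecutive matrices may be far apart, and a point may change class many times.

The proof first replaces $\nu$ by a capacity for which every set carries a subgaussian probability measure. It then cuts the chain into pieces. If the convex hull of a piece is far from the origin, that piece fits in a smaller ball. If all the hulls are close to the origin, their nearest points form a coarser chain in a smaller ball. Doubling the squared radius therefore roughly squares the bound.

### 3.2 Weight Rounding for All-in-One SVMs

We first pass to a finite problem. Set $\rho=\gamma/48$, $s=\lceil\rho^{-2}\rceil$, and $m=\lceil128\gamma^{-4}\ln(16n^2/\delta)\rceil$. Define:

- $G\in\mathbb R^{m\times d}$, a matrix with independent $\mathcal N(0,1/m)$ entries.
- $\mathcal Z$, the points of the grid $(\rho/\sqrt m)\mathbb Z^m$ in the unit ball.
- $z_i\in\mathcal Z$, obtained by rounding each coordinate of $Gx_i/2$ toward zero. If $\|Gx_i\|_2>2$, set $z_i=0$.
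- $\mathcal W$, the $m\times c$ matrices of Frobenius norm at most one whose columns lie in $\mathcal Z$, with at most $s$ nonzero columns. Fix an order on $\mathcal W$.
- $\mathcal F=\{\operatorname{Con}_{\gamma/4}(U,U'):U,U'\in\mathcal W\}$, with ground set $\mathcal Z$.
- $\operatorname{vio}_j(U)$, the number of $i$ for which $U$ does not $(\gamma/4)$-decide $y_{ij}$ at $z_i$.

**Lemma 1.** *Both $\ln|\mathcal Z|$ and $\ln|\mathcal F|$ are at most $C(L/\gamma)^C$. For each $D$, with probability at least $1-\delta/4$ over $G$, the following hold for every task $j$.*

*(a) $\min_{U\in\mathcal W}\operatorname{vio}_j(U)\le E_\gamma(D)$.*

*(b) For every $U\in\mathcal W$, the classifier $G^\top U$ makes at most $\operatorname{vio}_j(U)$ mistakes on task $j$ in $D$.*

**Definition 4** (Weight rounding)**.** Draw $G$ and proceed as follows.

1. For each task, let $\tilde U_j$ be the first minimizer of $\operatorname{vio}_j$ in $\mathcal W$. Put $\tilde E=\max_j\operatorname{vio}_j(\tilde U_j)$.
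2. Compute $\hat E=\tilde E+\operatorname{Lap}(2/\epsilon)+(2/\epsilon)\ln(4/\delta)$.
3. Apply Remark 2 to $z_1,\dots,z_n$ and $\mathcal F$, with privacy $(\epsilon/2,\delta/2)$ and $\beta=\delta/4$. This gives a measure $\nu$, with a data-independent error bound $\Delta$.
4. Put $r=\frac83(\hat E+1)+\Delta$. Join $U,U'\in\mathcal W$ by an edge if $\nu(\operatorname{Con}_{\gamma/4}(U,U'))\le r$.
5. Let $\hat U_j$ be the first element of the connected component of $\tilde U_j$. Release $\hat W_j=G^\top\hat U_j$ for all $j\in[k]$.

Only Steps 2 and 3 add noise for privacy, and each runs once regardless of $k$.

**Theorem 2** (DP guarantee of weight rounding)**.** *Weight rounding is $(\epsilon,\delta)$-DP on all datasets, for all $k$, $c$, and $d$.*

Privacy needs no margin assumption. Theorem 1 enters only in showing that the rounding preserves accuracy.

**Theorem 3** (Utility independent of the number of tasks)**.** *Let $\Gamma=\exp(C\ell^{3/2}/\gamma)$. The following hold for all $k$, $c$, and $d$.*

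*(a) For every $D$, with probability at least $1-\delta$, every $\hat W_j$ makes at most*
$$\Gamma\,\big(E_\gamma(D)+L^C/\epsilon\big)$$
*mistakes on task $j$ in $D$.*

*(b) If $D$ is drawn i.i.d. from a $\gamma$-separable distribution, then with probability at least $1-2\delta$ every $\hat W_j$ has population error at most $\Gamma L^C/(\epsilon n)$.*

Thus $\exp(C\ell^{3/2}/\gamma)\log^C(3/\alpha\epsilon\delta)/(\alpha\epsilon)$ records give error $\alpha$ on arbitrarily many separable tasks at once.

### 3.3 Optimality of the Exponent

For $\gamma\le1/6$, put $N_\gamma=2^{\lfloor1/(3\gamma)\rfloor-1}$.

**Theorem 4** (Lower bound)**.** *Let $\gamma\le1/6$, $c\ge2$, $d\ge2N_\gamma$, and $\delta\le1/(120n)$. Consider any $(\epsilon,\delta)$-DP algorithm that maps $n$ records to $k$ classifiers, linear or not.*

*(a) Let $E\ge0$ be an integer with $E+1/\epsilon\le n$, and let $k\ge22000\,N_\gamma^3(1+\epsilon E)^2$. There is a dataset with $E_\gamma(D)\le E$ on which the expected number of mistakes on some task is at least*
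$$\tfrac1{12}\min\big\{n,\ N_\gamma(E+1/\epsilon)\big\}.$$

*(b) Let $0<\alpha\le1/4$ and $k\ge22000\,N_\gamma^3$. If the expected population error of every task is at most $\alpha$ for every $\gamma$-separable distribution, then $n\ge N_\gamma/(6\alpha\epsilon)$.*

For fixed $c$, Theorems 3(b) and 4(b) give the sample size $\exp(\Theta(1/\gamma))$ stated in the introduction. The parts (a) show that the loss caused by margin violations also has exponent $\Theta(1/\gamma)$. All proofs are in Appendix B.

## 4 Related Works

Chaudhuri et al. [3] and Rubinstein et al. [4] developed private binary SVMs, and Park et al. [5] treated one all-in-one multi-class SVM. Nguyen et al. [8] and Bassily et al. [9] obtained dimension-independent margin bounds for a single task. We follow them in using a random projection.

The closest work is that of Bun, Nissim, and Stemmer [7], who introduced simultaneous private learning. They obtained $k$-independent bounds for point functions and for parities under the uniform distribution. Their general learner first sanitizes the data, as ours does, but then pays $\sqrt k$. To our knowledge, no $k$-independent bound has been published for large-margin classifiers. Releasing a stable value without noise goes back to Dwork and Lei [12]. The sanitizer we use is due to Ghazi et al. [10].

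The lower bound adapts known techniques. It combines the threshold structure of [7, 14] with the bias distribution and score of Tardos [15], analyzed as in [16].

Forster et al. [13] showed that the best margin for thresholds on $N$ points is of order $1/\log N$. Theorem 1 extends that obstruction, up to constants in the binary case, to arbitrary non-monotone chains. Related ideas appear in the discrete intermediate-value argument of Green and Konyagin [17] and in stable regularity [18]. Our capacity is similar in spirit to localization by exponential tilts [19].

## 5 Conclusion

Under approximate DP, a margin bounds the total cost of training any number of SVMs on shared records. For a bounded number of classes per task and $\delta=1/(120n^2)$, this cost is $\exp(\Theta(1/\gamma))$. Whether the factor $\log^{3/2}(2/\gamma)$ can be removed for unboundedly many classes remains open.

**Limitation and Social Impact:** The algorithm enumerates a set of size exponential in $\operatorname{poly}(1/\gamma)$, the constants are large, and we report no experiments. The bound improves on composition only when $k$ is exponential in $1/\gamma$. Every record must have a label for every task, so one-versus-one decompositions are not covered. The results describe what privacy permits and should not be read as a deployable training method.

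## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[2] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

[3] K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[4] B. Rubinstein, P. Bartlett, L. Huang, and N. Taft. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. *J. Privacy and Confidentiality*, 2012.

[5] J. Park, Y. Choi, and J. Lee. Multi-class support vector machine with differential privacy. *NeurIPS*, 2025. arXiv:2510.04027.

[6] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.

[7] M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. *ITCS*, 2016. arXiv:1511.08552.

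[8] H. Nguyen, J. Ullman, and L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. *ALT*, 2020.

[9] R. Bassily, M. Mohri, and A. T. Suresh. Differentially private learning with margin guarantees. *NeurIPS*, 2022.

[10] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. *COLT*, 2025. arXiv:2502.14809.

[11] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[12] C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[13] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

[14] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 1998.

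[15] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.

[16] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

[17] B. Green and S. Konyagin. On the Littlewood problem modulo a prime. *Canad. J. Math.*, 2009.

[18] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Trans. AMS*, 2014.

[19] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

## A Notations

| Symbol | Meaning |
|---|---|
| $n,\ d,\ k,\ c$ | numbers of records, features, tasks, and classes per task |
| $\gamma,\ E_\gamma(D)$ | margin, and margin violations on the worst task |
| $\ell,\ L$ | $\log_2\min\{c,2/\gamma\}$ and $\ln(3n/\epsilon\delta)$ |
| $\mathcal Z,\ \mathcal W,\ \mathcal F$ | grid points, grid classifiers, and their conflict sets |
| $\mathbf e_p$ | the $p$-th standard basis vector of $\mathbb R^c$ |
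| $\sigma(A),\ \pi_A$ | capacity of $A$ and its tilted measure (Section B.1) |

## B Proofs

### B.1 Proof of Theorem 1

We discard points of zero mass. We may assume $r>0$, since the case $r=0$ follows by a limit. Put $\lambda^2=\ell^{3/2}/\gamma$. Multiply the points by $\lambda$ and divide the matrices by $\lambda\gamma$. The margin is now $1$, and

$$\|x\|_2\le\lambda,\qquad\|W_t\|_F^2\le Q:=\frac1{\gamma\ell^{3/2}}.$$

**Capacity.** Set $\sigma(\emptyset)=0$. For a nonempty set $A$ of points, define

$$\sigma(A)=\max_v\ \sum_{x\in A}\nu(x)\,e^{\langle v,x\rangle-\|v\|_2^2/2}.$$

The maximum exists because the objective is continuous, positive, and tends to zero at infinity. Fix a maximizer $v_A$. Let $\pi_A$ be the probability measure on $A$ proportional to $\nu(x)e^{\langle v_A,x\rangle}$.

**Lemma 2.** *The function $\sigma$ is monotone and subadditive, and $\nu\le\sigma\le e^{\lambda^2/2}\nu$. For nonempty $A$, every $B\subseteq A$, and every vector $a$,*

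$$\pi_A(B)\le\frac{\sigma(B)}{\sigma(A)},\qquad\mathbb E_{\pi_A}e^{\langle a,x-v_A\rangle}\le e^{\|a\|_2^2/2}. \tag{2}$$

*In particular, $\pi_A$ has mean $v_A$ and covariance at most the identity.*

*Proof.* A supremum of measures is monotone and subadditive. Taking $v=0$ gives $\sigma\ge\nu$. The upper bound follows from $\langle v,x\rangle-\|v\|_2^2/2\le\|x\|_2^2/2$.

Using $v_A$ in the definition of $\sigma(B)$ gives the first inequality in (2). The objective for $A$ at $v_A+a$ equals $\sigma(A)e^{-\|a\|_2^2/2}\,\mathbb E_{\pi_A}e^{\langle a,x-v_A\rangle}$. It is at most $\sigma(A)$, which gives the second inequality. Expanding that inequality at $a=0$ gives the mean and the covariance bound. ∎

**Lemma 3.** *Let $A$ be nonempty, $W=[w_1,\dots,w_c]$, and $\tau>0$. There are $B\subseteq A$ and $b\in\mathbb R^c$ such that $\|W^\top x-b\|_\infty\le\tau$ on $B$ and*

$$\sigma(B)\ge\sigma(A)\prod_{p=1}^c\big(1+\|w_p\|_2^2/\tau^2\big)^{-28}.$$

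*Proof.* Draw $x\sim\pi_A$. Let $Z_p$ be $\langle w_p,x-v_A\rangle/\tau$ rounded toward zero to an integer, and put $\beta_p=\|w_p\|_2^2/\tau^2$. If $\beta_p=0$, then $Z_p=0$.

Otherwise, (2) gives $\Pr[Z_p=i]\le e^{-i^2/(2\beta_p)}$ for each integer $i\ne0$. Since $e^{-y}\le1/y$,

$$\sum_{i\in\mathbb Z}\sqrt{\Pr[Z_p=i]}\le1+2\sum_{i\ge1}\frac{4\beta_p}{i^2}\le1+14\beta_p\le(1+\beta_p)^{14}.$$

By Jensen's inequality, the Shannon entropy of $Z_p$ is at most twice the logarithm of the left side. Hence $Z=(Z_1,\dots,Z_c)$ has entropy $H\le28\sum_p\ln(1+\beta_p)$.

Some value $z$ has probability at least $e^{-H}$. Take $B=\{Z=z\}$ and $b=W^\top v_A+\tau z$, and apply (2). ∎

**Deficit.** For $\mathbb R^c$-valued functions, write $\operatorname{Cov}_B(f,g)=\mathbb E\langle f-\mathbb Ef,\,g-\mathbb Eg\rangle$, with expectations under $\pi_B$. A *labeling* is a function $h$ with values in $\{\mathbf e_1,\dots,\mathbf e_c\}$. Define

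$$\operatorname{def}_B(h,f)=\operatorname{Cov}_B(h,h)-\operatorname{Cov}_B(h,f).$$

This quantity is affine in $f$ and does not change when a constant vector is added to $f$. Also, $\operatorname{Cov}_B(h,h)=1-\|\mathbb Eh\|_2^2$.

Suppose that $f(x)=W^\top x+\theta(x)$ with $\|\theta(x)\|_\infty\le1/32$ on $B$. Lemma 2 and the Cauchy–Schwarz inequality give, for every $g$,

$$|\operatorname{Cov}_B(g,f)|\le\|W\|_F\sqrt{\mathbb E\|g\|_2^2}+\tfrac1{16}\mathbb E\|g\|_1. \tag{3}$$

Let $h,h'$ be labelings with $\pi_B(h\ne h')=\eta$. Then $\mathbb E\|h-h'\|_2^2=\mathbb E\|h-h'\|_1=2\eta$. Moreover,

$$\big|\|\mathbb Eh\|_2^2-\|\mathbb Eh'\|_2^2\big|\le\|\mathbb Eh-\mathbb Eh'\|_1\,\|\mathbb Eh+\mathbb Eh'\|_\infty\le4\eta.$$

Together with (3) and $\eta\le\sqrt\eta$, this gives

$$|\operatorname{def}_B(h,f)-\operatorname{def}_B(h',f)|\le\big(\sqrt2\,\|W\|_F+5\big)\sqrt\eta. \tag{4}$$

**Sweeps.** For $j\ge0$ and $i\ge1$, put

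$$Q_j=2^{j-8},\qquad\tau_i=\frac{\ell}{32(i+\ell)^2},\qquad\omega_j=\frac1{32}-\sum_{i=1}^j\tau_i .$$

Since $\sum_{i\ge1}(i+\ell)^{-2}\le1/\ell$, we have $0\le\omega_j\le1/32$.

A *level-$j$ sweep of a nonempty set $A$ with unit $u>0$* consists of labelings $h_0,\dots,h_T$ of $A$, matrices $W_0,\dots,W_T$, and a function $\theta:A\to\mathbb R^c$ such that:

- **(S1)** $h_0(x)\ne h_T(x)$ for every $x\in A$.
- **(S2)** $\sigma(\{h_{t-1}\ne h_t\})\le u$ for every $t$.
- **(S3)** $\|W_t\|_F^2\le Q_j$ for every $t$, and $\|\theta(x)\|_\infty\le\omega_j$ on $A$.
- **(S4)** $\operatorname{def}_B(h_t,\,W_t^\top x+\theta)\le\sqrt{u/\sigma(B)}$ for every $t$ and every nonempty $B\subseteq A$.

For $j\ge1$, let $S_j\ge1$ be the maximum of $\prod_p(1+\|w_p\|_2^2/\tau_j^2)^{28}$ over $\|W\|_F^2\le Q_j$. Define

$$R_0=256,\qquad R_j=2\big(2\sqrt{Q_j}+9\big)^2S_j\,R_{j-1}^2. \tag{5}$$

**Lemma 4.** *If $A$ has a level-$j$ sweep with unit $u$, then $\sigma(A)\le R_ju$.*

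*Proof.* We use induction on $j$.

*Base case.* Suppose $j=0$ and $\sigma(A)>256u$. Apply (S4) with $B=A$, and then (3). For every $t$,

$$1-\|\mathbb E_{\pi_A}h_t\|_2^2\le\tfrac1{16}+\tfrac1{16}+\tfrac1{16}<\tfrac14 .$$

The largest entry of a probability vector is at least its squared Euclidean norm. So each $h_t$ gives one class $\pi_A$-probability above $3/4$.

By (S2) and (2), consecutive labelings differ with probability below $1/256$. The dominant class is therefore the same for all $t$. Then $h_0$ and $h_T$ agree somewhere, which contradicts (S1).

*Cutting the sweep.* Let $j\ge1$ and put $M=S_jR_{j-1}u\ge u$. Set $t_0=0$. Let $t_{i+1}$ be the first $t>t_i$ with $\sigma(\{h_t\ne h_{t_i}\})>M$, and stop at $t_K$ when no such $t$ exists. If $K=0$, then $\sigma(A)\le M$ and we are done.

Otherwise, subadditivity and (S2) give

$$\sigma(\{h_t\ne h_{t_i}\})\le M+u\le2M\qquad(i<K,\ t_i\le t\le t_{i+1}). \tag{6}$$

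For $i<K$, let $V_i$ be the point of least Frobenius norm in the convex hull of $\{W_t:t_i\le t\le t_{i+1}\}$.

*Every $V_i$ satisfies $\|V_i\|_F^2\le Q_{j-1}$.* Suppose this fails for some $i$. For $t_i\le t\le t_{i+1}$, minimality gives $\langle W_t-V_i,V_i\rangle\ge0$. Hence

$$\|W_t-V_i\|_F^2\le\|W_t\|_F^2-\|V_i\|_F^2\le Q_j-Q_{j-1}=Q_{j-1}.$$

Apply Lemma 3 to the set $\{h_{t_i}\ne h_{t_{i+1}}\}$, the matrix $V_i$, and $\tau_j$. Since $\|V_i\|_F^2\le Q_j$, we obtain $B$ and $b$ with $\sigma(B)>M/S_j=R_{j-1}u$.

On $B$, take the labelings $h_t$ and matrices $W_t-V_i$ for $t_i\le t\le t_{i+1}$, together with $\theta'=\theta+V_i^\top x-b$. Conditions (S1) and (S2) hold. Condition (S3) holds at level $j-1$ because $\omega_j+\tau_j=\omega_{j-1}$. Condition (S4) holds because each score function changed only by the constant $b$.

This is a level-$(j-1)$ sweep of $B$ with unit $u$, contradicting the induction hypothesis.

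*The coarse sweep.* Let $B\subseteq A$ be nonempty, $i<K$, and $t_i\le t\le t_{i+1}$. By (2) and (6), $\pi_B(h_t\ne h_{t_i})\le2M/\sigma(B)$. Thus (S4) and (4) give

$$\operatorname{def}_B(h_{t_i},W_t^\top x+\theta)\le\sqrt{\frac u{\sigma(B)}}+\big(\sqrt{2Q_j}+5\big)\sqrt{\frac{2M}{\sigma(B)}}\le\sqrt{\frac{u'}{\sigma(B)}},$$

where $u'=(2\sqrt{Q_j}+9)^2M$. The deficit is affine in the score function, so the same bound holds with $V_i$ in place of $W_t$.

Let $A'=\{h_0\ne h_{t_{K-1}}\}$. If $A'$ is nonempty, then $(h_{t_i},V_i)_{i=0}^{K-1}$ and $\theta$ form a level-$(j-1)$ sweep of $A'$ with unit $u'$. Here (S2) follows from (6), and (S3) follows from the previous step and $\omega_j\le\omega_{j-1}$. In either case, $\sigma(A')\le R_{j-1}u'$.

By (S1), $A$ is covered by $A'$, $\{h_{t_{K-1}}\ne h_{t_K}\}$, and $\{h_{t_K}\ne h_T\}$. Therefore

$$\sigma(A)\le R_{j-1}u'+3M\le2R_{j-1}u'=R_ju.\qquad∎$$

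**Solving the recurrence.** Let $J$ be the least index with $Q_J\ge Q$. From $1/\gamma\ge2^{\ell-1}$ and $\ell^{3/2}\le2^\ell$ we get $Q\ge1/2$. Hence $2^J\le2^9Q\le2^9/\gamma$. By (5),

$$2^{-J}\ln R_J\le C+\sum_{j=1}^J2^{-j}\ln S_j,\qquad\ln S_j\le28\min\Big\{\frac{Q_j}{\tau_j^2},\ c\ln\Big(1+\frac{Q_j}{\tau_j^2}\Big)\Big\}.$$

For $j\le9\ell$ we have $\tau_j\ge1/(3200\ell)$, so these terms sum to $O(\ell^3)$.

If $c\ge2/\gamma$, then $J\le8+\ell\le9\ell$ and there are no other terms. Otherwise $c=2^\ell$. For $j>9\ell$ we then have $\ln S_j=O(j\,2^{j/9})$, so the remaining terms sum to $O(1)$. In both cases,

$$\ln R_J=O(Q\ell^3)=O(\ell^{3/2}/\gamma). \tag{7}$$

**Applying Lemma 4.** Return to the rescaled matrices of the theorem. Let $f_t(x)=W_t^\top x$, and let $h_t(x)$ be the basis vector of a class with the highest score. Let $Y_t$ be the set where $W_t$ decides no class with margin $1$. Put $u=e^{\lambda^2/2}r$.

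Each set $Y_t$, and each set $\{h_{t-1}\ne h_t\}$, lies in the conflict set of two consecutive matrices. Each therefore has mass at most $r$ and capacity at most $u$.

To check (S4), put $g_t=f_t-h_t+\mathbf 1_{Y_t}h_t$. At every point, $h_t$ selects a largest coordinate of $g_t$. Hence

$$\langle h_t(x)-h_t(x'),\,g_t(x)-g_t(x')\rangle\ge0\qquad\text{for all }x,x'.$$

Averaging over independent $x,x'\sim\pi_B$ gives $\operatorname{Cov}_B(h_t,g_t)\ge0$. It follows that

$$\operatorname{def}_B(h_t,f_t)\le\operatorname{Cov}_B(h_t,\mathbf 1_{Y_t}h_t)\le\sqrt{\pi_B(Y_t)}\le\sqrt{u/\sigma(B)}.$$

So if $A=\{h_0\ne h_T\}$ is nonempty, it has a level-$J$ sweep with unit $u$ and $\theta=0$. Lemma 4 gives $\nu(A)\le\sigma(A)\le R_Je^{\lambda^2/2}r$.

The conflict set of $W_0$ and $W_T$ lies in $A\cup Y_0\cup Y_T$. Its mass is therefore at most $(R_Je^{\lambda^2/2}+2)\,r$. The theorem follows from (7) and $\lambda^2=\ell^{3/2}/\gamma$. ∎

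### B.2 Proof of Lemma 1

We have $|\mathcal Z|\le(3\sqrt m/\rho)^m$. Applying the same permutation to the columns of $U$ and $U'$ does not change their conflict set. We may therefore assume that all their nonzero columns are among the first $\min\{c,2s\}$. This gives $|\mathcal F|\le|\mathcal Z|^{4s}$ and proves the size bounds.

For $x,x'$ in the unit ball and $t\in(0,1)$, the chi-squared tail bound applied to $x\pm x'$ gives

$$\Pr\big[|\langle Gx,Gx'\rangle-\langle x,x'\rangle|>t\big]\le4e^{-mt^2/8}.$$

Take $t=\gamma^2/4$. With probability at least $1-\delta/4$, all inner products among $x_1,\dots,x_n$, including squared norms, are preserved to within $\gamma^2/4$. Assume this event. Then $\|Gx_i\|_2\le2$ and $\|z_i-Gx_i/2\|_2\le\rho$.

*(a)* Let $W$ attain the minimum for task $j$ in Definition 2. Let $I$ be the set of records whose label it $\gamma$-decides. If $I$ is empty, there is nothing to prove.

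Let $Z$ be any convex combination of the matrices $x_i(\mathbf e_{y_{ij}}-\mathbf e_p)^\top$, with $i\in I$ and $p\ne y_{ij}$. Then $\|Z\|_F\ge\langle W,Z\rangle\ge\gamma$. Inner products between vectors of the form $\mathbf e_y-\mathbf e_p$ have absolute value at most $2$. Hence

$$\|GZ\|_F^2\ge\|Z\|_F^2-\gamma^2/2\ge\gamma^2/2 .$$

Take the least-norm point of the convex set of all such $GZ$, and normalize it. This gives a unit matrix $U$ with $\langle U,GZ\rangle\ge\gamma/\sqrt2$ for all $Z$. In particular, $U$ $(\gamma/3)$-decides $y_{ij}$ at $Gx_i/2$ for every $i\in I$.

Set the columns of $U$ of norm at most $\rho$ to zero, and round the others toward zero onto the grid. The result lies in $\mathcal W$, and each column moves by at most $\rho$. Together with the rounding of the points, this changes each score by at most $2\rho$. The remaining margin is at least $\gamma/3-4\rho=\gamma/4$.

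*(b)* A margin of $\gamma/4$ at $z_i$ leaves a margin of at least $\gamma/4-2\rho>0$ at $Gx_i/2$. ∎

### B.3 Proof of Theorem 2

Fix $G$ and neighboring datasets $D,D'$. The statistic $\tilde E$ has sensitivity one, so the summary $\Sigma=(\hat E,\nu)$ is $(\epsilon,\delta/2)$-DP. The output is a deterministic function $F(D,\Sigma)$.

Call $\Sigma$ *good for $D$* if (1) holds for $D$ and

$$\tilde E(D)\le\hat E\le\tilde E(D)+(4/\epsilon)\ln(4/\delta).$$

When computed from $D$, the summary is good with probability at least $1-\delta/2$.

Fix a summary that is good for $D$ and a task $j$. Let $U$ and $U'$ be the minimizers for $D$ and $D'$. Then $\operatorname{vio}_j(U;D)\le\hat E$, and

$$\operatorname{vio}_j(U';D)\le\operatorname{vio}_j(U';D')+1\le\operatorname{vio}_j(U;D')+1\le\hat E+2 .$$

A record violated by neither matrix lies outside their conflict set. That set therefore contains at most $2\hat E+2$ records of $D$. By (1), its $\nu$-mass is at most $r$, so $U$ and $U'$ lie in the same component.

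This holds for every task on the same event. Thus $F(D,\Sigma)=F(D',\Sigma)$ whenever $\Sigma$ is good for $D$. Write $\Sigma_D$ for the summary computed from $D$. Then

$$\Pr[F(D,\Sigma_D)\in\mathcal O]\le\Pr[F(D',\Sigma_D)\in\mathcal O]+\tfrac\delta2\le e^\epsilon\Pr[F(D',\Sigma_{D'})\in\mathcal O]+\delta .$$

Averaging over $G$ completes the proof. ∎

### B.4 Proof of Theorem 3

*(a)* With probability at least $1-\delta$, the event of Lemma 1 holds and the summary is good for $D$. Lemma 1 and Remark 2 give $\Delta\le C(L/\gamma)^C/\epsilon$. Hence

$$r\le C\big(E_\gamma(D)+(L/\gamma)^C/\epsilon\big).$$

If $\hat U_j=\tilde U_j$, then $\operatorname{vio}_j(\hat U_j)\le E_\gamma(D)$. Otherwise, apply Theorem 1 with margin $\gamma/4$ to a path joining the two matrices. Replacing $\gamma$ by $\gamma/4$ raises $\ell$ by at most $2$. So their conflict set $A$ satisfies $\nu(A)\le\exp(C\ell^{3/2}/\gamma)\,r$.

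Outside $A$, both matrices decide the same class. By (1),

$$\operatorname{vio}_j(\hat U_j)\le\operatorname{vio}_j(\tilde U_j)+n(A)\le E_\gamma(D)+\tfrac32\big(\nu(A)+\Delta\big).$$

Apply Lemma 1(b) and absorb the powers of $1/\gamma$ into the exponential.

*(b)* Condition on $G$, which is independent of the sample. Restrict to the probability-one set of records on which all $k$ separating matrices have margin $\gamma$. Consider the events "$G^\top U$ makes a mistake on task $j$", for $U\in\mathcal W$ and $j\in[k]$.

Fix any $2n$ records in this set. Lemma 1, applied with $2n$ in place of $n$, provides one projection, a grid $\mathcal Z'$, and a family $\mathcal W'$ with the following property. For each task, some $U'\in\mathcal W'$ decides all $2n$ labels.

The trace of an event on these records is determined by the pair $(U,U')$. It does not change when the same permutation is applied to the columns of both matrices. Thus there are at most $\Pi=(|\mathcal Z||\mathcal Z'|)^{2s}$ traces, and $\ln\Pi\le C(L/\gamma)^C$.

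Almost surely $E_\gamma(D)=0$. The claim follows from part (a) and Remark 3. ∎

### B.5 Proof of Theorem 4

**Thresholds with a margin.** Write $N_\gamma=2^\kappa$, where $\kappa\ge1$. Use one coordinate for each dyadic subinterval of $\{0,\dots,N_\gamma-1\}$. There are $2N_\gamma-1$ of them. Let $x_i$ be the indicator vector of the $\kappa+1$ intervals containing $i$.

Any nonempty prefix is a disjoint union of at most $\kappa$ dyadic intervals. Let $w$ be twice the indicator vector of those intervals, minus the basis vector of the full interval. Then $\langle w,x_i\rangle=1$ on the prefix and $-1$ elsewhere, and $\|w\|_2^2\le4\kappa+1$.

Normalize $w$ and the $x_i$, and take $W=[w,-w,0,\dots,0]/\sqrt2$. This matrix decides class 1 on the prefix and class 2 elsewhere. Its margin is at least $1/(3(\kappa+1))\ge\gamma$.

**A random table.** Fix positive integers $N\le N_\gamma-1$ and $q$. Place $q$ individuals at each of the locations $1,\dots,N$.

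Independently for each task $j$, draw $I_j$ uniformly from $[N]$, and draw $\vartheta_j$ with density $1/(\pi\sqrt{\vartheta(1-\vartheta)})$ on $(0,1)$. An individual $v$ at location $i$ receives the bit $Y_{vj}=1$ if $i<I_j$, and $Y_{vj}=0$ if $i>I_j$. If $i=I_j$, the bit is an independent Bernoulli$(\vartheta_j)$ variable.

The individual's record has point $x_i$, with class 1 for bit 1 and class 2 for bit 0. A *padding record* has point $x_0$ and class 1 in every task.

**Lemma 5.** *Let a randomized map $\mathcal B$ send tables to $[0,1]^k$. Suppose the following hold for every possible table $Y$.*

*(i) $\mathbb E\,\mathcal B(Y)_j\le1/3$ if column $j$ is all zero, and $\mathbb E\,\mathcal B(Y)_j\ge2/3$ if it is all one.*

*(ii) For each individual $v$, a fixed randomized map $\mathcal B_v$ into $[0,1]^k$ that does not read row $v$ satisfies*
$$\Pr[\mathcal B(Y)\in\mathcal O]\le e^2\Pr[\mathcal B_v(Y)\in\mathcal O]+\delta'\qquad\text{for all }\mathcal O.$$

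*If $Nq\delta'\le1/20$, then $k<22000\,N^3q^2$.*

*Proof.* For $v$ at location $i$, define

$$\xi_{vj}=\mathbf 1[I_j=i]\,\frac{Y_{vj}-\vartheta_j}{\sqrt{\vartheta_j(1-\vartheta_j)}}.$$

Let $F_{ji}(\vartheta)=\mathbb E[\mathcal B(Y)_j\mid I_j=i,\vartheta_j=\vartheta]$, which is a polynomial in $\vartheta$. Differentiating the Bernoulli likelihood gives

$$\mathbb E\Big[\mathcal B(Y)_j\sum_v\xi_{vj}\ \Big|\ I_j=i,\ \vartheta_j=\vartheta\Big]=\sqrt{\vartheta(1-\vartheta)}\,F_{ji}'(\vartheta).$$

Average over $\vartheta$ and $i$. The sum over $i$ telescopes because $F_{ji}(1)=F_{j,i+1}(0)$. By (i),

$$\sum_v\mathbb E\langle\mathcal B(Y),\xi_v\rangle=\sum_j\frac{F_{jN}(1)-F_{j1}(0)}{\pi N}\ge\frac k{10N}. \tag{8}$$

Condition on all $I_j$, all $\vartheta_j$, and all rows other than $v$. The coordinates of $\xi_v$ are then independent, with mean zero and variance $\mathbf 1[I_j=i]$. They are also independent of $\mathcal B_v(Y)$. Hence

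$$\mathbb E|\langle\mathcal B_v(Y),\xi_v\rangle|\le\sqrt{k/N},\qquad\mathbb E\|\xi_v\|_1\le k/N .$$

For fixed $Y$ and $\xi_v$, integrate (ii) over the level sets of the function $|\langle\cdot,\xi_v\rangle|$, which is at most $\|\xi_v\|_1$. Taking expectations gives

$$\mathbb E\langle\mathcal B(Y),\xi_v\rangle\le e^2\sqrt{k/N}+\delta'k/N .$$

Sum over the $Nq$ individuals and compare with (8). We obtain $k/(20N)\le e^2Nq\sqrt{k/N}$. Thus $k\le400e^4N^3q^2<22000\,N^3q^2$. ∎

In both parts below, $\mathcal B$ runs the given algorithm on a dataset built from $Y$. Its $j$-th output is the fraction of $x_1,\dots,x_N$ that classifier $j$ assigns to class 1.

**Part (a).** Put $g=\lceil1/\epsilon\rceil$ and $q=\lfloor E/g\rfloor+1$. Then $(E+1/\epsilon)/2\le gq\le n$ and $q\le1+\epsilon E$. Let $N=\min\{N_\gamma-1,\lfloor n/(gq)\rfloor\}\ge1$. Then

$$\tfrac14\min\{n,\,N_\gamma(E+1/\epsilon)\}\le Ngq\le n .$$

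Include $g$ copies of each individual and pad the dataset to $n$ records. For task $j$, choose the prefix that follows the majority bit at location $I_j$. It violates at most $g\lfloor q/2\rfloor\le g(q-1)\le E$ records. So $E_\gamma(D)\le E$.

Let $\mathcal B_v$ replace the copies of $v$ by padding. Group privacy gives (ii) with $\delta'=eg\delta$, and $Nq\delta'\le en\delta\le1/20$.

If every task always had at most $Ngq/3$ expected mistakes, then (i) would hold as well. This contradicts Lemma 5 and the assumption on $k$.

**Part (b).** Take $q=1$ and $N=N_\gamma-1$. Give each individual probability $\mu=3\alpha/N$, and give the remaining probability to the padding record. Every task is labeled by a prefix, so this distribution is $\gamma$-separable. Let $\mathcal B$ use $n$ independent draws. The accuracy assumption gives (i).

Suppose that $n\mu\le1/\epsilon$. Let $\mathcal B_v$ replace each draw of $v$ by a fresh draw conditioned on not being $v$. The resulting sample is i.i.d. from that conditional distribution, independently of which positions were replaced.

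The number of replacements is $K\sim\operatorname{Bin}(n,\mu)$. Since $e^\epsilon-1\le2\epsilon$,

$$\mathbb E\,e^{\epsilon K}\le e^2,\qquad\mathbb E\big[Ke^{\epsilon(K-1)}\big]\le e^2n\mu .$$

Apply group privacy conditionally on the replaced positions, and then average. This gives (ii) with $\delta'=e^2n\mu\delta$. Moreover, $N\delta'=3e^2\alpha n\delta\le1/20$.

This again contradicts Lemma 5. Hence $n>N/(3\alpha\epsilon)\ge N_\gamma/(6\alpha\epsilon)$. ∎
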